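# Histograms with Convex Cells: The √(nk) Law Fails in High Dimensions

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary 60D05, 62G07. Secondary 52C22.

Key Words: Empirical measures, convex partitions, nonparametric density estimation

## Abstract

Take $n$ i.i.d. uniform points in the unit cube of $\mathbb R^d$. Then choose the partition of the cube into at most $k$ convex cells which maximizes $Z$, the sum over the cells of the absolute differences between observed and expected counts. For rectangles of bounded eccentricity, Chen, Davis and Rubin found $Z$ to be of order $\sqrt{nk}$. We show that, for arbitrary convex cells and $n\ge k^3$, this order persists up to a power of $\log k$ if $d\le4$, and is exceeded by a power of $k$ if $d\ge10$. In the latter case $EZ$ lies between constant multiples of $\sqrt n\,k^{1-4/(d-2)}$ and $\sqrt n\,k^{1-1/(d-2)}\log^6k$.

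A similar change occurs in the minimax $L^1$ risk for densities which are bounded by 2 and constant on $k$ unknown convex cells. The risk is $\sqrt{k/n}$, up to a power of $\log n$, when $d\le4$ and $n\ge k$. It is larger by a power of $n/k$ when $d\ge10$ and $k\le n\le k^2$. Dimensions five through nine are left undecided.

## 1. Introduction

A histogram whose cells are chosen after the data are seen can exaggerate the irregularities of the sample. Chen, Davis and Rubin [1] showed that the exaggeration is at most a constant factor if the cells are rectangles, oriented to the axes, whose side lengths have bounded ratios. Many procedures produce other cells, such as Voronoi cells, simplices, or the leaves of trees with oblique splits. All these cells are convex. We ask whether convexity alone gives the same protection, and find that the answer depends on the dimension.

Let $X_1,\dots,X_n$ be i.i.d. and uniform on $Q_d=[0,1]^d$, let $\lambda$ be Lebesgue measure, and put
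$$\nu_n(A)=\#\{j:X_j\in A\}-n\lambda(A).$$
Let $\mathcal C(d,k)$ be the collection of all partitions of $Q_d$ into at most $k$ convex Borel sets, and define
$$Z(n,k)=\sup_{\pi\in\mathcal C(d,k)}\ \sum_{A\in\pi}|\nu_n(A)|.$$
Thus $Z(n,k)/n$ is the worst $L^1$ error of a histogram with $k$ convex cells. We always assume $n\ge k\ge2$. The letters $c,C$ denote positive constants depending only on $d$, and $\asymp$ means equality up to such constants. A non-random partition into equal cells gives $EZ(n,k)\ge c\sqrt{nk}$.

**Theorem 1.** *Let $D=\max(d,4)$. Then*
$$EZ(n,k)\le C\left(\sqrt n\,k^{1-1/(D-2)}+k^2\right)\log^6k.$$

For the lower bound, put
$$a=\left\lfloor\frac{d-1}2\right\rfloor,\qquad b=\left\lceil\frac{d-1}2\right\rceil,\qquad \beta=\frac{ab}{2(a+b)}.$$
Then $\beta\ge(d-2)/8$, and $\beta>1$ exactly when $d\ge10$.

**Theorem 2.** *If $d\ge10$, then*
$$EZ(n,k)\ge c\,\min\left\{n\,(k/n)^{1/(\beta+1)},\ \sqrt n\,k^{1-1/(2\beta)}\right\}.$$

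For $n\ge k^3$ these theorems give
$$c\sqrt{nk}\le EZ(n,k)\le C\sqrt{nk}\,\log^6k,\qquad d\le4,\tag{1.1}$$
$$c\sqrt n\,k^{1-1/a-1/b}\le EZ(n,k)\le C\sqrt n\,k^{1-1/(d-2)}\log^6k,\qquad d\ge10.\tag{1.2}$$
The exponent on the left of (1.2) is $0.55$ when $d=10$, and is always at least $1-4/(d-2)$. In high dimensions, then, $k$ convex cells chosen from the data distort a uniform sample almost as much as $k^2$ cells fixed in advance. The amount by which the exponent falls short of 1 is determined to within a factor of four.

Moving one observation changes $Z$ by at most 2, so the bounded differences inequality gives $P(|Z-EZ|\ge r\sqrt n)\le2e^{-r^2/2}$. Hence (1.1) and (1.2) also hold for $(EZ^p)^{1/p}$, $p\ge1$, with constants depending on $p$ as well.

The usual approach to data based partitions, developed by Lugosi and Nobel [10], counts the ways in which the partitions can divide a sample. It gives $\sqrt{nk}$, up to a logarithm, for Voronoi partitions, trees, and other algebraic families with $O(k)$ parameters. León and Ziegler [9] showed that convex $k$-partitions of the plane also form a space of dimension $O(k)$. In general dimension, counting one separating hyperplane for each pair of cells gives $EZ\le Ck\sqrt{n\log k}$. We know of no earlier lower bound for uniform samples beyond $c\sqrt{nk}$.

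Theorem 1 uses the fact that the cells fit together. By a theorem of Schmidt [14], any $n$ points of $Q_4$ have discrepancy at least $cn^{3/5}$ on some single convex set, and approximating the cells one at a time leads only to the exponent $1-1/(d-1)$. We gain a dimension by slicing the partition with planes and describing each wall from only one of its sides.

We now turn to density estimation. One might hope that Theorem 2 reflects only a perverse choice of partition. The next theorem shows that no estimator escapes the effect. Let $\mathcal F(d,k)$ be the class of densities on $Q_d$ which are bounded by 2 and constant on each cell of some partition in $\mathcal C(d,k)$. Put
$$\mathcal R(n,k)=\inf_{\hat f}\ \sup_{f\in\mathcal F(d,k)}E_f\int|\hat f-f|\,d\lambda,$$
where the infimum is over all estimators based on $n$ observations from $f$.

**Theorem 3.** *With $D=\max(d,4)$,*
$$c\,(k/n)^{1/2}\le\mathcal R(n,k)\le C\,(k/n)^{2/D}\log^6n.$$
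*If $d\ge10$ and $n\le k^{2+1/\beta}$, then*
$$\mathcal R(n,k)\ge c\,(k/n)^{1/(\beta+1)}\ge c\,(k/n)^{8/(d+6)}.$$

For rectangular cells the corresponding risk is $\sqrt{k/n}$, up to logarithms, in every fixed dimension; see [4].

We do not determine the exact exponent in (1.2). Nor do we decide whether (1.1) holds for $5\le d\le9$, or whether its logarithm and the restriction $n\ge k^3$ are needed.

## 2. Proof of Theorem 1

We may multiply every cell by a cube and append independent uniform coordinates to the observations. So we assume $d\ge4$, and put
$$\gamma=(d-2)/2\ge1.$$

Given a partition in $\mathcal C(d,k)$, call the closures of its cells with non-empty interior its *bodies*. They cover $Q_d$ and have disjoint interiors. Choose a separating hyperplane for each pair of bodies. Each body equals the intersection of $Q_d$ with its at most $k-1$ half-spaces, because the interior of that intersection meets no other body.

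A *list* (a decision list in the sense of Rivest [13]) is a sequence $(P_1,v_1),\dots,(P_r,v_r)$, where each $v_i$ is real and each $P_i$ is an intersection of one or more closed half-spaces. It defines a function on $Q_d$, equal at $x$ to $v_i$ for the first $P_i$ containing $x$, and to 0 if there is none. Its *length* is the total number of half-spaces, counted with repetition.

The geometric content of Theorem 1 is the following.

**Proposition 1.** *Let $f$ be constant on each cell of a partition in $\mathcal C(d,k)$. For every integer $S\ge1$ there is a list $f_S$ of length at most $Ck2^{\gamma S}S^4$ such that $\lambda(f_S\ne f)\le C2^{-S}$.*

Before proving it we need two facts about a single convex body. Write $x=(u,t)\in\mathbb R^2\times\mathbb R^{d-2}$ and $\operatorname{pr}x=t$. Let $A$ be a convex body with $B(0,1)\subset A\subset B(0,d)$. Put $R=[-d,d]^d$ and $\rho(x)=\operatorname{dist}(x,A)$. The function $\rho$ is convex, and is at most $d^2$ on $R$.

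For $y\notin A$, with nearest point $q$ in $A$, put
$$\ell_y(z)=\langle z-q,y-q\rangle/|y-q|.$$
For $y\in A$ put $\ell_y=0$. In both cases $\ell_y\le\rho$ everywhere and $\ell_y(y)=\rho(y)$. In particular $H_y=\{\ell_y\le0\}$ contains $A$. Let $Y$ be uniform on $B(0,2d^2)$, and define
$$p(x)=P(x\notin H_Y).$$
This is a random version of Dudley's method [5] of approximating convex sets. We first show that $p(x)$ is larger where $A$ is flat in some direction.

**Proposition 2.** *Suppose $x\in R$, $\rho(x)\ge\delta>0$, and $\rho(x\pm v)\le2\delta$. Then*
$$p(x)\ge c\,(|v|+\sqrt\delta)\,\delta^\gamma.$$

*Proof.* Let $e$ be the unit gradient of $\ell_x$, and put $F=\rho-\ell_x$. Then $F$ is convex and nonnegative, and $F(x)=0$. Since $\ell_x(x)\ge\delta$ and $\ell_x(x\pm v)\le2\delta$, we have $|\langle v,e\rangle|\le\delta$. Hence $\ell_x(x+v)\ge0$ and $F(x+v)\le2\delta$. If $h\perp e$ and $|h|\le\sqrt\delta$, then
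$$F(x+e+h)\le\sqrt{(\rho(x)+1)^2+\delta}-(\rho(x)+1)\le\delta/2.$$

Let $K$ be the convex hull of $x$, $x+v$ and all these points $x+e+h$. It contains a cone of height 1 over a $(d-1)$-ball of radius $\sqrt\delta$. It also contains the triangle with vertices $x,x+e,x+v$, whose area is at least $(|v|-\delta)/2$, together with an orthogonal $(d-2)$-ball of radius $\sqrt\delta$ centered at $x+e$. As $\delta\le d^2$, it follows that
$$\lambda(K)\ge c\,(|v|+\sqrt\delta)\,\delta^\gamma.$$

Take $y\in x+(K-x)/8$ and put $z=2y-x$. Since $F\le2\delta$ on $K$, convexity gives $F(z)\le\delta/2$. Therefore
$$\ell_y(x)=2\rho(y)-\ell_y(z)\ge2\ell_x(y)-\rho(z)=\ell_x(x)-F(z)>0.$$
All these points $y$ lie in $B(0,2d^2)$, because $|x|\le d^2$ and $|v|\le4d^2$. They form a set of measure $8^{-d}\lambda(K)$. q.e.d.

**Proposition 3.** *Let $\varepsilon=2^{-S}$ with $S\ge1$, let $0<\eta<1$, and let $t\in(1-\eta)\operatorname{pr}A$. Let $G$ be a closed half-plane of the plane $\operatorname{pr}^{-1}(t)$ which misses the interior of $A$. Then*
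$$\int_{G\cap R\cap\{\rho\ge\varepsilon\}}\frac{du}{p(u,t)}\le C\eta^{-1}\varepsilon^{1-\gamma}S^2.$$

*Proof.* We may suppose that $G$ meets $R$. Choose an affine function $\ell$ on $\mathbb R^d$, with unit gradient, such that $\ell\le0$ on $A$ and $\ell\ge0$ on $G$. Then $\ell\le\rho$. The plane contains a point $x_0\in(1-\eta)A$. Since $B(x_0,\eta)\subset A$, we have $\ell(x_0)\le-\eta$. Comparing $x_0$ with a point of $G\cap R$ shows that the gradient of $\ell$ along the plane has length at least $c\eta$.

Fix $\delta\in[\varepsilon,d^2]$. The convex set $G\cap\{\rho\le2\delta\}$ has diameter at most $C$. It lies in the strip $\{0\le\ell\le2\delta\}$ of the plane, whose width is at most $C\delta/\eta$.

Consider a chord of this set parallel to the strip. Let $x\in R$ be a point of the chord with $\rho(x)\ge\delta$, at distance $s$ from the nearer end. Proposition 2 applies with $|v|=s$. The integral of $1/p$ over these points of the chord is thus at most
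$$C\delta^{-\gamma}\int_0^C\frac{ds}{s+\sqrt\delta}\le CS\delta^{-\gamma}.$$
So the points with $\delta\le\rho\le2\delta$ contribute at most $CS\eta^{-1}\delta^{1-\gamma}\le CS\eta^{-1}\varepsilon^{1-\gamma}$. Now sum over the at most $CS$ relevant values $\delta=2^j\varepsilon$. q.e.d.

We shall also use two classical results.

**(D)** (Dudley [5].) If $K\subset\mathbb R^{d-2}$ is a convex body with $B(0,1)\subset K\subset B(0,d)$, and $0<\varepsilon<1$, there is a polytope $K'$ with at most $C\varepsilon^{-(d-3)/2}$ facets such that $(1-\varepsilon)K\subset K'\subset K$.

**(F)** (L. Fejes Tóth; see [12, Chapter 3], and also [6].) Any $r$ plane convex bodies with disjoint interiors can be enclosed in $r$ convex polygons with disjoint interiors and at most $6r$ sides in all.

*Proof of Proposition 1.* Put $\varepsilon=2^{-S}$. By John's theorem, each body $A$ has affine coordinates in which $B(0,1)\subset A\subset B(0,d)$. After a rotation, we may assume that this change of coordinates preserves the family of planes $\{t=\text{constant}\}$. Define $R_A,\rho_A,p_A$ in these coordinates, and regard them as objects in the original space. Dilations of $A$ are taken about the origin of its coordinates, and dilations of subsets of $\operatorname{pr}A$ about the projection of that origin. Write $|\operatorname{pr}A|$ for the $(d-2)$-dimensional volume in the original coordinates.

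We first give the bodies weights, which will decide which of two bodies must be separated from the other. By (D), choose a polytope $K_A$ with at most $C\varepsilon^{-(d-3)/2}$ facets and
$$(1-\varepsilon)\operatorname{pr}A\subset K_A\subset\operatorname{pr}A.$$
Put $K_{A,s}=(1-2^{-s})K_A$ for $1\le s\le S$. Call $A$ *active* at $t$ if $t\in K_{A,S}$. In that case put
$$w_A(t)=2^s/|\operatorname{pr}A|,$$
where $s$ is least such that $t\in K_{A,s}$. Otherwise put $w_A(t)=0$. The set where a given $s$ is least has volume at most $d\,2^{-s}|\operatorname{pr}A|$. Hence
$$\int w_A(t)\,dt\le dS.\tag{2.1}$$

Let $E_A$ be the set of points $(u,t)$ at which $A$ is active and which lie in the interior of a body $A'\ne A$ with $w_{A'}(t)\ge w_A(t)$. Put
$$E_A^*=E_A\cap R_A\cap\{\rho_A\ge\varepsilon\},\qquad J_A=\frac1{\lambda(A)}\int_{E_A^*}\frac{dx}{p_A(x)}.$$
We claim that
$$\sum_AJ_A\le Ck\,\varepsilon^{1-\gamma}S^3.\tag{2.2}$$

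Fix $t$. The sections at $t$ of the active bodies are plane convex bodies with disjoint interiors. For each integer $i$, apply (F) to the sections of those bodies with $w_A(t)\ge2^i$. If $2^i\le w_A(t)<2^{i+1}$, let $e_A$ be the number of sides of the polygon which $A$ receives in this application. Then the section of $E_A$ is covered by $e_A$ closed half-planes which miss the interior of $A$. Moreover,
$$\sum_{A\text{ active}}e_Aw_A(t)\le\sum_i2^{i+1}\cdot6\,\#\{A:w_A(t)\ge2^i\}\le24\sum_Aw_A(t).\tag{2.3}$$
This is a form of the familiar device of charging each edge of a planar graph to its lighter end; compare [2].

Area in the plane $\operatorname{pr}^{-1}(t)$ is comparable to $\lambda(A)/|\operatorname{pr}A|$ times area in the coordinates of $A$. Proposition 3, with $\eta=2^{-s}$, therefore gives for each active $A$
$$\frac1{\lambda(A)}\int_{\{u:(u,t)\in E_A^*\}}\frac{du}{p_A(u,t)}\le C\varepsilon^{1-\gamma}S^2\,e_Aw_A(t).$$
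Sum over $A$, use (2.3), and then integrate in $t$ using (2.1). This proves (2.2).

Next, let $m_A=1+\lfloor J_A/\varepsilon\rfloor$, and intersect $R_A$ with $m_A$ independent copies of the random set $H_Y$ belonging to $A$. The result is a polytope $P_A\supset A$. Since $(1-p)^m\le1/(mp)$, the expected measure of $P_A\cap E_A^*$ is at most $\varepsilon\lambda(A)$. The rest of $P_A\cap E_A$ lies in $(1+\varepsilon)A\setminus A$. We can therefore fix $P_A$ so that
$$\lambda(P_A\cap E_A)\le C\varepsilon\lambda(A).\tag{2.4}$$

The list $f_S$ has one entry for each pair $(A,s)$. Its set is $P_A\cap\operatorname{pr}^{-1}(K_{A,s})$, and its value is that of $f$ on the interior of $A$. The entries are arranged in increasing order of $2^s/|\operatorname{pr}A|$, with ties broken arbitrarily. By (2.2), the length is at most
$$S\sum_A\left(2d+m_A+C\varepsilon^{-(d-3)/2}\right)\le Ck\varepsilon^{-\gamma}S^4.$$

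Suppose $x=(u,t)$ is interior to a body $A'$ and $f_S(x)\ne f(x)$. If $A'$ is not active at $t$, then $x\notin(1-2\varepsilon)A'$, and such points have total measure at most $2d\varepsilon$. If $A'$ is active, then $x$ belongs to an entry of $A'$ of weight $w_{A'}(t)$. The first entry containing $x$ must then come from another body $A$, with $0<w_A(t)\le w_{A'}(t)$. Thus $x\in P_A\cap E_A$. Summing (2.4) over $A$ completes the proof. q.e.d.

The rest of the argument is chaining. For use in Section 4, we allow the observations to have any distribution $\mu\le2\lambda$ on $Q_d$, and center $\nu_n$ at $n\mu$. Let $\mathcal W_m$ be the class of sets $\{g>g'\}$, where $g$ and $g'$ are lists of length at most $m$.

**Proposition 4.** *For $m\ge1$, $0<\sigma\le1$ and $\Lambda=\log(2m/\sigma)$,*
$$E\sup\{|\nu_n(W)-\nu_n(W')|:\ W,W'\in\mathcal W_m,\ \lambda(W\triangle W')\le\sigma\}\le C\left(\sqrt{n\sigma m}\,\Lambda+m\Lambda^2\right).$$

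*Proof.* The trace of a member of $\mathcal W_m$ on $N\ge2$ points is determined by the traces of at most $2m$ half-spaces, their grouping into entries, and the order relations among at most $2m+1$ values. There are at most $(mN)^{Cm}$ possibilities. Hence the sets $W\setminus W'$ form a class of Vapnik–Chervonenkis dimension $V\le Cm\log(2m)$.

For a class of dimension at most $V$ whose members have probability at most $2\sigma$, the expected supremum of $|\nu_n|$ is at most
$$C\left(\sqrt{n\sigma V\log(e/\sigma)}+V\log(e/\sigma)\right).$$
This is the inequality of Giné and Guillou [7, Proposition 2.1], combined with symmetrization and Haussler's covering bound [8]. Apply it to $W\setminus W'$ and $W'\setminus W$. q.e.d.

For each function $f$ as in Proposition 1, fix lists $f_1,f_2,\dots$ with the stated properties. For two such functions put $W_0=\emptyset$ and
$$W_s=W_s(f,f')=\{f_s>f_s'\}.$$
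Then $W_s$ differs from $\{f>f'\}$ by a set of measure at most $C2^{-s}$. Apply Proposition 4 to the pairs $W_{s-1},W_s$, with $m=Ck2^{\gamma s}s^4$ and $\sigma=\min(1,C2^{-s})$, and sum over $1\le s\le S$. Since $\gamma\ge1$ and $\Lambda\le C(S+\log k)$, we obtain
$$E\sup_{f,f'}|\nu_n(W_S)|\le C\left(\sqrt{nk}\,2^{(\gamma-1)S/2}+k2^{\gamma S}\right)(S+\log k)^6.\tag{2.5}$$

We can now prove Theorem 1. Since $\nu_n(Q_d)=0$, the sum $\sum_{A\in\pi}|\nu_n(A)|$ is twice the largest value of $\nu_n$ on a union of cells. Almost surely, no observation lies on the boundary of $Q_d$ and no hyperplane contains more than $d$ observations. Replacing a union of cells by the union $U$ of the corresponding bodies therefore changes $\nu_n$ by at most $dk^2$.

Take $f$ to be the indicator of the union of cells, $f'=0$, and $S=\lceil\gamma^{-1}\log_2k\rceil$. Then $U\in\mathcal W_{k^2}$, $\lambda(U\triangle W_S)\le C2^{-S}$, and $2^{\gamma S}\asymp k$. One more application of Proposition 4 shows that the expected supremum of $|\nu_n(U)-\nu_n(W_S)|$ is also bounded by the right side of (2.5). For this $S$, that expression is at most
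$$C\left(\sqrt n\,k^{1-1/(2\gamma)}+k^2\right)\log^6k.$$
Since $2\gamma=d-2$, the theorem follows. q.e.d.

## 3. Proof of Theorem 2

We construct partitions in which many small sets can be passed, independently of one another, from one group of cells to another. The idea is to shave the long faces off a convex prism. The depth of each cut is a concave function of position along the face, so each shaving is a single convex cell. What remains of the prism becomes convex when it is sliced crosswise, and the same slices serve for all the shavings. Nevo, Santos and Wilson [11] likewise obtain many independent local choices from few added cells, in a problem about triangulated spheres. Here we must also control the volume of the sets which change hands.

**Proposition 5.** *There is a constant $C_0$, depending only on $d$, with the following property. If $1\le T\le k/C_0$, there are disjoint sets $U_0,V_1,\dots,V_r\subset Q_d$ such that*

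(i) $r\asymp kT$ *and* $\lambda(V_i)\asymp k^{-1}T^{-1-1/\beta}$;

(ii) *the $V_i$ can be matched in pairs of equal measure;*

(iii) *for every $I\subset\{1,\dots,r\}$, the set $U_I=U_0\cup\bigcup_{i\in I}V_i$ is a union of cells of a partition in $\mathcal C(d,k)$.*

*Proof.* Let $\psi$ be the piecewise linear function which interpolates $s^2$ at the integers. For a vector $x$ and an integer vector $i$ of the same dimension, put
$$\varphi(x)=\sum_l\psi(x_l),\qquad t_i(x)=2\langle i,x\rangle-|i|^2.$$
The function $\varphi$ is convex. One checks coordinate by coordinate that
$$\varphi(x)-t_i(x)\ge|x-i|_1,\quad\text{with equality if }|x-i|_\infty\le1.\tag{3.1}$$

Let $M=2\lceil T^{1/a}\rceil$ and $N=\lceil T^{1/b}\rceil$. We work first in the $d$-dimensional box
$$\Omega=[\tfrac12,M+\tfrac12]^a\times[\tfrac12,N+\tfrac12]^b\times[0,5aM^2],$$
with coordinates $(x,y,z)$. The index $i$ ranges over $\{1,\dots,M\}^a$ and the index $j$ over $\{1,\dots,N\}^b$.

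Put $h_j(y)=\max(0,\tfrac12-|y-j|_1)$ and $\kappa=1/(20bN^2)$. Given any numbers $\xi_{ij}\in\{0,1\}$, define
$$g_i(y)=\tfrac12-\kappa\Big(\varphi(y)+\sum_j\xi_{ij}h_j(y)\Big).$$
By (3.1), the expression in parentheses is the maximum of $\varphi(y)$ and the affine functions $t_j(y)+\frac12$ with $\xi_{ij}=1$. It is therefore convex, and it lies between 0 and $5bN^2$. So $g_i$ is concave and $\frac14\le g_i\le\frac12$.

Cut the $y$-box into cubes of side $\frac12$. Each has one integer corner $j$; cut it again by the hyperplane on which $|y-j|_1=\frac12$. With half-open conventions, this partitions the $y$-box into at most $2(2N)^b$ convex sets $\sigma$, on each of which every $g_i$ is affine. Similarly, partition the $x$-box into $(M+1)^a$ boxes $\tau$ on which $\varphi$ is affine. Our cells are the following subsets of $\Omega$:
$$\begin{aligned}
A_i&=\{\varphi(x)\le z<t_i(x)+g_i(y)\},\\
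B_\sigma&=\{y\in\sigma,\ \ z\ge\varphi(x),\ \ z\ge t_i(x)+g_i(y)\text{ for all }i\},\\
F_\tau&=\{x\in\tau,\ \ z<\varphi(x)\}.
\end{aligned}$$

The set $A_i$ is convex because $\varphi$ is convex and $g_i$ is concave. The set $B_\sigma$ is convex because the $g_i$ are affine on $\sigma$, and $F_\tau$ is convex because $\varphi$ is affine on $\tau$. By (3.1), $|x-i|_1<\frac12$ on $A_i$, so the $A_i$ are disjoint. These sets therefore partition $\Omega$. Their number is at most $C_0T$ for a suitable $C_0$.

Let $A_i^0$ and $g^0$ denote $A_i$ and $g_i$ when all the $\xi_{ij}$ vanish. Setting $\xi_{ij}=1$ transfers the set
$$V_{ij}=A_i^0\cap\{z\ge t_i(x)+g^0(y)-\kappa h_j(y)\}$$
from $A_i$ to the union of the $B_\sigma$, whatever the other $\xi$'s may be. The sets $V_{ij}$ are disjoint.

The vertical section of $V_{ij}$ over $(x,y)$ has length at most $\kappa h_j(y)$. It has exactly this length if $|x-i|_1\le\frac14$, and it is empty if $|x-i|_1\ge\frac12$. (The top of $\Omega$ does not interfere, since $\varphi(x)+\frac12\le5aM^2$.) Hence $\lambda(V_{ij})\asymp N^{-2}$, and
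$$\frac{\lambda(V_{ij})}{\lambda(\Omega)}\asymp M^{-a-2}N^{-b-2}\asymp T^{-2-2/a-2/b}=T^{-2-1/\beta}.\tag{3.2}$$
There are $M^aN^b\asymp T^2$ of these sets. The volume preserving map $(x,y,z)\mapsto(x-i,y,z-t_i(x))$ carries $V_{ij}$ to a set which does not depend on $i$. Since $M$ is even, the $V_{ij}$ can be matched in pairs of equal measure.

Finally, divide $Q_d$ into $\lfloor k/(C_0T)\rfloor\asymp k/T$ equal half-open slabs. Place an affine image of the construction in each slab, with its own choice of $\xi$. Let $U_0$ be the union of all the $B$ cells when every $\xi$ is zero, and let $V_1,\dots,V_r$ be the images of the $V_{ij}$. Then (ii) and (iii) hold, and (i) follows from (3.2). q.e.d.

We now prove Theorem 2. If $k<C_0$ it follows from $EZ\ge c\sqrt{nk}$. Otherwise apply Proposition 5 with
$$T=\min\{k/C_0,\ (n/k)^{\beta/(\beta+1)}\}.\tag{3.3}$$
After the sample is drawn, let $I=\{i:\nu_n(V_i)>0\}$ and let $I'$ be its complement. On any union of cells we have $|\nu_n|\le Z(n,k)/2$. So by (iii),
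$$Z(n,k)\ge\nu_n(U_I)-\nu_n(U_{I'})=\sum_{i=1}^r|\nu_n(V_i)|.$$

The count in $V_i$ is binomial, with $\lambda(V_i)\le\frac12$ by (ii), and with $n\lambda(V_i)\ge c$ by (i) and (3.3). Its fourth central moment is thus at most a constant times the square of its variance. Hölder's inequality gives $E|\nu_n(V_i)|\ge c\sqrt{n\lambda(V_i)}$. Consequently
$$EZ(n,k)\ge c\,kT\left(nk^{-1}T^{-1-1/\beta}\right)^{1/2}=c\sqrt{nk}\;T^{(\beta-1)/(2\beta)}.$$
Substituting (3.3) gives the theorem. q.e.d.

## 4. Proof of Theorem 3

For the upper bound we use the minimum distance method of Yatracos [15], with the sets $W_S$ of Section 2 as test sets. We may again assume $d\ge4$. In lower dimensions one appends uniform coordinates to the data and takes the marginal of the resulting estimate.

Choose $S\ge1$ so that $\varepsilon=2^{-S}\asymp(k/n)^{1/(\gamma+1)}=(k/n)^{2/d}$. Let $\mathcal W$ consist of the sets $W_S(f,f')$ with $f,f'\in\mathcal F(d,k)$. Writing $\mu_n$ for the empirical measure, put
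$$\Delta(g)=\sup_{W\in\mathcal W}\Big|\int_Wg\,d\lambda-\mu_n(W)\Big|.$$
Choose $\hat f$, from a fixed countable $L^1$-dense subset of $\mathcal F(d,k)$, so that $\Delta(\hat f)$ is within $\varepsilon$ of the infimum of $\Delta$ over $\mathcal F(d,k)$.

Let $f$ be the true density. The set $W=W_S(\hat f,f)$ differs from $\{\hat f>f\}$ by a set of measure at most $C\varepsilon$. Both densities are bounded by 2, so
$$\frac12\int|\hat f-f|\,d\lambda\le\int_W(\hat f-f)\,d\lambda+C\varepsilon\le\Delta(\hat f)+\Delta(f)+C\varepsilon\le2\Delta(f)+C\varepsilon.$$
With our choice of $S$, both $\sqrt{nk}\,2^{(\gamma-1)S/2}$ and $k2^{\gamma S}$ are of order $n\varepsilon$. Thus (2.5) gives $E\Delta(f)\le C\varepsilon\log^6n$, which proves the upper bound.

For the lower bounds we use Assouad's lemma [3, Chapter 5] in the following form. Let $f_\xi$, $\xi\in\{0,1\}^q$, be densities, and let $D_1,\dots,D_q$ be disjoint sets. Suppose that $f_\xi$ depends on $D_i$ only through $\xi_i$, and does not depend on $\xi$ elsewhere. Suppose also that
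$$\int|f_\xi-f_{\xi'}|\ge\alpha\quad\text{and}\quad\int\sqrt{f_\xi f_{\xi'}}\ge\omega$$
whenever $\xi$ and $\xi'$ differ in one coordinate. Then every estimator has $L^1$ risk at least $q\alpha\omega^{2n}/4$ at some $f_\xi$.

In both applications we will have $f_\xi\ge\frac12$ on $Q_d$, and $\int(f_\xi-f_{\xi'})^2\le C/n$ for neighboring $\xi,\xi'$. We may then take $\omega=\max(\frac12,1-C/n)$, so the risk is at least $cq\alpha$.

First divide $Q_d$ into $q=\lfloor k/2\rfloor$ pairs of equal slabs. On the $i$th pair let $f_\xi$ take the values $1\pm\frac12\sqrt{k/n}$, in an order determined by $\xi_i$. This gives $\mathcal R(n,k)\ge c\sqrt{k/n}$.

Now let $d\ge10$ and $n\le k^{2+1/\beta}$. If $k<C_0$, then $n$ is bounded and the preceding estimate suffices. Otherwise use Proposition 5 with $T$ as in (3.3). Then $T\asymp(n/k)^{\beta/(\beta+1)}$ and $\lambda(V_i)\asymp1/n$.

Let $q=r/2$, and let $D_i$ be the union of the $i$th matched pair. Let $U(\xi)$ consist of $U_0$ together with one member of each pair, selected by $\xi$. Its measure does not depend on $\xi$. The densities
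$$f_\xi=\frac{1+\mathbf 1_{U(\xi)}}{1+\lambda(U(\xi))}$$
take values in $[\frac12,2]$, and by Proposition 5(iii) they belong to $\mathcal F(d,k)$. They satisfy the conditions above with $\alpha\asymp1/n$. Hence
$$\mathcal R(n,k)\ge c\,kT/n\ge c\,(k/n)^{1/(\beta+1)}.$$
The last inequality of the theorem follows from $\beta\ge(d-2)/8$. q.e.d.
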